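# Pooled rewards attain the limits of forwarder-defector coexistence in others-only public goods games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Introduction: Sasaki et al. (2025) showed that a strategy combining pay-it-forward with reputation-based rewarding coexists with defectors in $N$-player others-only public goods games when the benefit-to-cost ratio $b/c$ exceeds 2. Its frequency falls with $N$, and it tolerates only a bounded complexity cost. We ask how far other norms and action rules can improve these results.

Methods: We keep the infinite, well-mixed population and one feature of that strategy: after receiving any help, a player gives to all of her next co-players. We call such players forwarders and allow them arbitrary assessment rules, memory and coordination. They compete with unconditional defectors for long-run average payoffs.

Results: We determine the largest possible payoff advantage of forwarders. It is the supremum over a one-parameter family of rules that pool rewards on few recipients under strict public assessment. Without complexity costs, stable coexistence is achievable if and only if $b/c>N/(N-1)$. No rule keeps the frequency of forwarders above order $1/N$. For fixed $1<b/c\le2$, the optimal frequency is $1/(N-1)-O(N^{-2})$. No rule tolerates a complexity cost above $0.28(b-c)$, whereas the original strategy approaches $0.25(b-c)$ for large $b/c$. If each inspection of a co-player instead costs $\kappa$, the largest viable group size is asymptotic to $(b/\kappa)\ln(b/c)$ as $b\to\infty$.

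Discussion: The threshold 2 is optimal only for pairs, and larger groups lower the optimal threshold toward 1. The decline of cooperation with group size is forced by this form of forwarding, and no reputation system removes it.

# 1 Introduction

Help among strangers can be returned along two indirect routes. In upstream reciprocity, a person who has been helped goes on to help someone else. In downstream reciprocity, a person who has helped is rewarded by a third party (Boyd and Richerson, 1989; Nowak and Sigmund, 2005). The first route creates chains of giving (Nowak and Roch, 2007), while the second allows help to be withheld from defectors.

Sasaki et al. (2024) joined the two routes in one strategy for the pairwise giving game. Sasaki et al. (2025) extended it to the others-only public goods game (PGG) with $N$ players. Their integrated reciprocator gives to all co-players if she was helped in the previous round, and to the Good co-players otherwise. For $b/c>2$, she coexists with defectors at the frequency $z_0$ below when complexity is free, and stable coexistence survives complexity costs smaller than $d^*$:

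$$z_0=1-\Big(\frac{c}{b-c}\Big)^{1/(N-1)},\qquad d^*=\frac{(b-2c)^2}{4(b-c)}.$$

The authors predict a collapse in large groups if the complexity cost is proportional to $N$, and they call for a study of the wider space of action rules.

Subsequent work has changed the game or the population. Sasaki and Uchida (2026) add costly punishment to the pairwise model, which can raise the frequency of reciprocators. Dubey and Chakraborty (2026) study separate upstream and downstream types in finite structured populations. Systematic searches for successful norms exist for pairs (Ohtsuki and Iwasa, 2006) and for groups (Wei et al., 2026), but they concern downstream reciprocity alone. To our knowledge, it has remained open which limitations of integrated reciprocity are due to the particular strategy and which are due to forwarding itself.

Here, we answer this question for all strategies that give to the whole group after any help. We (i) identify rules that maximize their advantage over defectors, (ii) show that the exact threshold for coexistence is $N/(N-1)$, (iii) bound the attainable frequency and complexity cost, and (iv) find the asymptotically largest viable group when images are costly to inspect. The starting observation is that several gifts to one person trigger no more forwarding than a single gift does.

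Section 2 describes the model and the rules. Section 3 derives the optimal payoff advantage and its consequences for the replicator dynamics. Section 4 discusses the scope of the results.

# 2 Materials and methods

## 2.1 Others-only public goods games and action rules

In every round $t=0,1,\dots$, an infinite population is sorted independently at random into groups of $N\ge2$ players. We write $n=N-1$. Each player either gives nothing or pays $c>0$ to divide a benefit $b>c$ equally among a nonempty set of her co-players. Giving to all $n$ co-players is called *broadcasting*.

The members of a group sit in a random order that all can see, and they may toss public coins. These devices only serve to coordinate their choices.

## 2.2 Evolutionary strategies

Unconditional defectors (Y) never give. A *forwarder* is a player who broadcasts whenever she received a positive benefit in the previous round. In such a round she is *grateful*, and otherwise she is *free*.

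In our upper bounds, the behavior of free forwarders is unrestricted. It may depend on the round, on chance, and on the images, histories and true strategies of all group members. Several forwarding strategies may be present together. The bounds therefore cover every assessment rule, whether public or private, accurate or noisy.

Unconditional cooperators (X), who always broadcast, are forwarders. So is the strategy Z of Sasaki et al. (2025), whose free players divide $b$ among all Good co-players.

Our constructions use three further kinds of forwarder. Call a group *quiet* if none of its Good members is a grateful forwarder. Free players give only in the cases listed.

**Pooling rule $\mathrm Q_m$** ($1\le m\le n$). In a quiet group with at least $m+1$ Good members, the first Good member in seat order is the recipient. Each of the next $m$ Good members gives $b$ to her alone.

**Graded pooling rule $\mathrm R_\theta$** ($0\le\theta<n$). Put $\pi_k=\min\{1,\max\{0,k-\theta\}\}$.

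- In a group with exactly two Good members, a free Good member gives to the other with probability $\pi_1$.
- In a quiet group with $j+1\ge3$ Good members, with probability $\pi_j$ the other $j$ all give to the first. The first gives to the second with probability $\pi_1$. Note that $\pi_1>0$ implies $\pi_j=1$.
- In a group that has at least three Good members and is not quiet, each free Good member gives to a Good co-player who is receiving a grateful Good member's broadcast anyway. Such a co-player always exists.

**Search rule S.** A free player inspects her co-players in a private random order. She stops at the first Good one, if any, and gives $b$ to that player alone.

Conditioning help on the number of Good co-players appears in Suzuki and Akiyama (2007) and Wei et al. (2026), and quorums appear in the coordinated punishment of Boyd et al. (2010). Here the quorum is combined with a common recipient in order to limit the forwarding that rewards set off.

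## 2.3 Population dynamics and image assessment

For the constructions we use the strict public assessment of Sasaki et al. (2025), with their downstream check replaced by the resident rule. A player stays Good as long as she broadcasts when grateful and follows that rule when free. This assessment already requires public knowledge of who is grateful. Like those authors, we work with settled images: residents are Good, whereas X and Y, which eventually fail a check, are Bad.

Let $z$ be the total frequency of forwarders and $y=1-z$ that of defectors. The *advantage* $A$ is the long-run average, over rounds, of the mean game payoff of forwarders minus that of defectors. If this average does not converge, our upper bounds apply to its limit superior. With a mean complexity cost $d\ge0$ per forwarder and round, the replicator dynamics (Hofbauer and Sigmund, 1998) give

$$\dot z=z(1-z)(A-d).\tag{1}$$

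A *stable coexistence* is an asymptotically stable rest point with $0<z<1$. Every stable coexistence is a limit of states with $A>d$, since otherwise $z$ could not recover from a small decrease.

# 3 Results

## 3.1 Expected payoffs

Fix $z\in(0,1)$. The probability of having $j$ forwarders among one's co-players, and its generating function, are

$$p_j=\binom nj z^j(1-z)^{n-j},\qquad G(v)=\sum_jp_jv^j=(1-z+zv)^n.$$

Let $\xi$ be the smallest fixed point of $G$ in $[0,1]$. This is the extinction probability of the branching process with offspring law $(p_j)$. We use the following standard facts (Athreya and Ney, 1972). First, $\xi<1$ if and only if $nz>1$. Second, $G(v)>v$ on $[0,\xi)$ and $G'(\xi)\le1$. Third, iteration of $G$ from any point of $[0,1)$ converges to $\xi$.

A *reward* is a gift by a free forwarder that reaches at least one forwarder. A *seed* is a forwarder who is helped although she has no grateful co-player. In round $t$, let $u_t$, $v_t=1-u_t$, $g_t$ and $s_t$ be the fractions of forwarders who are grateful, are free, give a reward, and are seeds, respectively. Then

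$$v_{t+1}=G(v_t)-s_t.\tag{2}$$

We always write $u=1-v$. The forwarders are *active* if $u_t>0$ for some $t$.

**Lemma 1.** *In round $t$, the mean game payoff of forwarders exceeds that of defectors by at most*

$$(b-c)g_t-cu_t,\tag{3}$$

*with equality if free players give only to forwarders. Moreover, $g_t\le nu_{t+1}$. Active forwarders satisfy $\limsup v_t\le\xi$, and inactive forwarders have $A\le0$.*

*Proof.* By random matching, the broadcasts of grateful players bring the same expected benefit to everyone. They cost forwarders $cu_t$ per head. Rewards cost forwarders $cg_t$ and bring them at most $bg_t$ per head. Any other gift can only lower the difference. This proves Eq. (3).

Each reward reaches a forwarder who is grateful in the next round, and nobody receives more than $n$ gifts. Hence $g_t\le nu_{t+1}$. In particular, inactive forwarders have $g_t=0$ and $A\le0$. For active forwarders, iterate $v_{t+1}\le G(v_t)$ from a round with $v_t<1$. ■

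**Lemma 2.** *Under $\mathrm Q_m$, $\mathrm R_\theta$ or S, and for $0<z\le1$, we have $v_{t+1}=H(v_t)$ for a map $H$ with a unique fixed point $\eta$. The value $H(v)$ always lies between $v$ and $\eta$, and $v_t\to\eta$. If $A>d$ at some frequency $z<1$, then the rule has a stable coexistence with Y at a larger frequency.*

*Proof.* We have $H=\sum_jp_jh_j$, where $h_j(v)$ is the probability that a forwarder with $j$ forwarding co-players receives nothing. Here $h_0=1$, and the other terms are as follows.

- Under $\mathrm Q_m$, $h_j=v^j$ for $j<m$, and $h_j=v^j-v^{j+1}/(j+1)$ for $j\ge m$.
- Under $\mathrm R_\theta$, $h_1=(1-\pi_1)v$, and $h_j=v^j-(\pi_j+\pi_1)v^{j+1}/(j+1)$ for $j\ge2$.
- Under S, $h_j=(1-1/j)^jv^j$.

Every $h_j$ is nondecreasing on $[0,1]$, and $h_n(1)<1$. Also,

$$\frac{1-h_j(v)}{1-v}=\sum_{i<j}v^i+\frac{v^j-h_j(v)}{1-v},$$

where $v^j-h_j(v)$ is a monomial with nonnegative coefficient, positive for $j=n$. Hence $(1-H(v))/(1-v)$ has a positive derivative on $(0,1)$. It is at most 1 at $v=0$ and tends to infinity as $v\to1$. It therefore equals 1 at exactly one point $\eta$, and $H(v)-v$ has the sign of $\eta-v$. Monotonicity of $H$ gives the assertions about $H(v)$ and $v_t$.

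By uniqueness, $\eta$ is continuous in $z\in(0,1]$. By the implicit function theorem, it is analytic on $(0,1)$. The same then holds for $A$, which is a polynomial in $z$ and $\eta$. At $z=1$ we have $\eta=0$ and $A=-c$. If $A-d$ is positive somewhere, it must therefore change sign from positive to negative at an isolated zero further to the right. ■

Let $A_\theta(z)$ be the advantage of $\mathrm R_\theta$, and define

$$\Gamma(z)=\sup_{0\le\theta<n}A_\theta(z).$$

**Theorem 1.** *For all $N\ge2$, $b>c>0$ and $z\in(0,1)$, every active population of forwarders satisfies $A\le\Gamma(z)$.*

*Proof.* The first step is the greedy solution of a fractional knapsack problem (Dantzig, 1957). The second uses a telescoping potential, as in average-reward dynamic programming (Puterman, 1994).

*Step 1: one round.* Consider a group with $j+1$ forwarders. We assign a *yield* to each of its seeds, so as to bound the number of rewards.

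- If $j=0$, there are no rewards or seeds.
- If $j=1$, each reward makes the other forwarder a seed, and every seed arises in this way. Assign yield 1 to each seed.
- If $j\ge2$ and nobody is grateful, every helped forwarder is a seed. No seeds means no rewards. One seed allows at most $j$ rewards, because she cannot reward herself. Two or more allow at most $j+1$. Assign yield $j$ to the first seed, 1 to the second, and 0 to the rest.
- If $j\ge2$ and someone is grateful, there is at most one reward per free forwarder. Assign yield 0 to any seed.

Per forwarder in the population, the number of free forwarders in groups of the last kind is

$$C(v)=\sum_{j\ge2}p_j(v-v^{j+1}).$$

The number of seeds of yield $k$ is at most $a_k(v)$, where

$$a_k(v)=\frac{p_kv^{k+1}}{k+1}\quad(k\ge2),\qquad a_1(v)=p_1v+\sum_{j\ge2}a_j(v).$$

Put $T_k=\sum_{j>k}a_j$. The number of seeds with yield greater than $k$ is at most $\min\{s_t,T_k(v_t)\}$. Summing over $k$ counts the total yield, so

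$$g_t\le C(v_t)+\sum_{k=0}^{n-1}\min\{s_t,T_k(v_t)\}.\tag{4}$$

The rule $\mathrm R_\theta$ gives all the rewards counted by $C$ without creating a seed. It also uses a fraction $\pi_k$ of the possible seeds of yield $k$, and so takes seeds in decreasing order of yield. It therefore attains equality in Eq. (4). Its map is $H_\theta=G-\sum_k\pi_ka_k$, whose fixed point we denote by $\eta_\theta$. For an integer $k$, we have $H_k=G-T_k$.

*Step 2: many rounds.* By Eq. (2), the $k$th summand in Eq. (4) equals $G(v_t)-\max\{v_{t+1},H_k(v_t)\}$. We claim that for all $v,v'\in[0,1]$,

$$\max\{v,H_k(v)\}+\max\{v',\eta_k\}\le\max\{v',H_k(v)\}+\max\{v,\eta_k\}.\tag{5}$$

If $v\ge\eta_k$, Lemma 2 gives $\eta_k\le H_k(v)\le v$. Then Eq. (5) reduces to $\max\{v',\eta_k\}\le\max\{v',H_k(v)\}$, which holds. If $v\le\eta_k$, then $v\le H_k(v)\le\eta_k$. Now Eq. (5) reduces to $\max\{v'-\eta_k,0\}\le\max\{v'-H_k(v),0\}$, which also holds.

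Define

$$B(v)=C(v)+\sum_{k=0}^{n-1}\min\{G(v)-v,\,T_k(v)\},\qquad W(v)=(b-c)B(v)-c(1-v),\tag{6}$$

and $\Phi(v)=\sum_{k=0}^{n-1}\max\{v,\eta_k\}$. Equations (4) and (5) give

$$g_t\le B(v_t)+\Phi(v_t)-\Phi(v_{t+1}).$$

The bounded terms $\Phi$ telescope when we average over rounds. Since $W$ is continuous, Lemma 1 yields $A\le\max_{[0,\xi]}W$.

*Step 3: attainment.* Since $H_0(\xi)<G(\xi)=\xi$, we have $\eta_0<\xi$. For $v\le\eta_0$, we have $G(v)-v\ge T_0(v)\ge T_k(v)$, and hence

$$B(v)=C(v)+\sum_kka_k(v)=(1-p_0)v.$$

Thus $W$ increases on $[0,\eta_0]$. For $\eta_0\le v<\xi$, we have $H_0(v)\le v<G(v)$. As $H_\theta(v)$ is continuous in $\theta$ and tends to $G(v)$ when $\theta\to n$, some $\theta\in[0,n)$ has $\eta_\theta=v$. Equality in Eqs. (3) and (4) then gives $W(v)=A_\theta(z)$. Using continuity at $\xi$, and Step 2 for the reverse inequality, we obtain

$$\Gamma(z)=\max_{0\le v\le\xi}W(v).\tag{7}$$

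This proves the theorem. ■

Equations (6) and (7) reduce the search over all norms and action rules to the maximization of an explicit function of one variable. We record two facts for later use. For $0\le v\le\xi$,

$$C(v)+G(v)-v=u\,[G(v)-p_1v],\qquad vG''(v)\le1.\tag{8}$$

The identity follows by expanding $C$. The inequality follows from $v\le G(v)$ and $GG''\le(G')^2\le1$.

## 3.2 Replicator dynamics

Theorem 1, Lemmas 1 and 2, and the observation after Eq. (1) immediately give the following.

**Corollary.** *Let $d\ge0$. Some population of forwarders has a stable coexistence with Y if and only if $\Gamma(z)>d$ for some $z$. In that case, the supremum of the frequencies of forwarders at stable coexistence is $\sup\{z:\Gamma(z)>d\}$, and the rules $\mathrm R_\theta$ approach it.*

### 3.2.1 Case of no complexity cost $d=0$

**Theorem 2.** *Let $d=0$. Stable coexistence of forwarders and defectors is achievable if and only if*

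$$\frac bc>\frac{N}{N-1}.$$

*More precisely, suppose that $1\le m\le n$ and $\sigma:=c/[m(b-c)]<1$. Then $\mathrm Q_m$ has a unique equilibrium $z_m\in(0,1)$ with Y. It attracts all of $(0,1)$ and satisfies $nz_m\ge1-\sigma$.*

*Proof.* If $b/c\le N/(N-1)$, then $n(b-c)\le c$. By Lemma 1, the payoff difference in round $t$ is at most $c(u_{t+1}-u_t)$. Hence $A\le0$ in every state, which excludes stable coexistence.

Conversely, $b/c>N/(N-1)$ means that $\sigma<1$ for $m=n$. It therefore suffices to prove the statement about $\mathrm Q_m$. In its stationary state,

$$s=\sum_{j\ge m}\frac{p_jv^{j+1}}{j+1},\qquad g=ms,\qquad u=1-w^n+s,$$

where $w=1-zu$ and $0<u<1$. Put $E(w)=1+w+\dots+w^{n-1}$. Since $1-w^n=zuE(w)$, we have $s/u=1-zE(w)$, and so

$$A=m(b-c)\,u\,[\,1-\sigma-zE(w)\,].\tag{9}$$

Because $1\le E\le n$, the advantage is positive for $nz<1-\sigma$ and negative for $z>1-\sigma$.

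It remains to show that $A$ has only one zero. At a zero, $z=(1-\sigma)/E(w)$, which settles the case $n=1$. Let $n\ge2$ and suppose that there are two zeros. The one with larger $z$ has smaller $w$. At either zero,

$$f:=zv=\frac{1-\sigma}{E(w)}-1+w.$$

The right side increases strictly with $w$, because $E'\le E^2$ coefficient by coefficient. The zero with larger $z$ therefore has smaller $f$, smaller $y$, smaller $v=f/z$, and larger $u$. Yet both zeros satisfy

$$\sigma=\frac su=\frac vu\sum_{j\ge m}\binom nj\frac{f^jy^{n-j}}{j+1},$$

which is a contradiction. ■

The threshold 2 is thus optimal for pairs, but falls to $3/2$ for triples. Let $z^*$ denote the supremum of the frequencies of forwarders at stable coexistence, over all rules, for $d=0$.

**Theorem 3.** *Active forwarders with $A\ge0$ at a frequency $z\in(0,1)$ satisfy*

$$z\le\frac{b}{b-c}\Big[1-\Big(\frac cb\Big)^{1/n}\Big]<\frac{b\ln(b/c)}{(b-c)\,n}.\tag{10}$$

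*If $b/c\le2$, they satisfy $z\le1/n$. Consequently,*

$$1-\frac{c}{n(b-c)}\le nz^*\le1\qquad\text{if }\ \frac{N}{N-1}<\frac bc\le2,\tag{11}$$

$$1\le\frac{z^*}{z_0}\le\frac{b}{b-c}\cdot\frac{\ln(b/c)}{\ln(b/c-1)}\qquad\text{if }\ \frac bc>2.\tag{12}$$

*Proof.* Since $g_t\le v_t$, Lemma 1 gives $0\le A\le b\xi-c$. Thus $c/b\le\xi$, and so $G(c/b)\ge c/b$. Solving for $z$ gives Eq. (10).

Next suppose that $b/c\le2$ and $\lambda:=nz>1$. Then $n\ge2$ and $\xi<1$. We show that $B(v)<u$ on $[0,\xi]$. By Eqs. (6) and (7), this implies $\Gamma(z)<0$, contradicting $A\ge0$.

Put $s=G(v)-v$. Then $0\le s\le e^{-u}-1+u\le u^2/2$. For $2\le j\le n$, let

$$e_j=\min\{s,T_{j-1}\}-\min\{s,T_j\},\qquad T_n=0.$$

These numbers satisfy $0\le e_j\le a_j$ and $\sum_je_j\le s$. The terms with $k\ge1$ in Eq. (6) sum to $\sum_{j\ge2}(j-1)e_j$.

For integers $j\ge2$, the inequality $(j-2)(j-3)\ge0$ gives $(j-1)^2/(j+1)\le j(j-1)/6$. By the Cauchy–Schwarz inequality and Eq. (8),

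$$\Big(\sum_{j\ge2}(j-1)e_j\Big)^2\le s\sum_{j\ge2}(j-1)^2a_j\le\frac{u^2}{2}\cdot\frac{v^3G''(v)}{6}\le\frac{u^2v^2}{12}.$$

Bounding the term $k=0$ by $s$ and using Eq. (8) again, we obtain

$$B(v)\le u\Big[G(v)-p_1v+\frac{v}{\sqrt{12}}\Big],\qquad v\le G(v)\le\xi<1.$$

If $\lambda\le1.2$, Bernoulli's inequality gives

$$p_1=\lambda\Big(1-\frac1n\Big)^{n-1}\Big(1-\frac{\lambda-1}{n-1}\Big)^{n-1}\ge\frac{\lambda(2-\lambda)}{e}\ge\frac{0.96}{e}>\frac1{\sqrt{12}},$$

so the bracket is less than 1. If $\lambda>1.2$, then $G(0.7)\le e^{-0.36}<0.7$, so $\xi<0.7$. The bracket is then at most $0.7(1+1/\sqrt{12})<1$. This proves $z\le1/n$.

Both upper bounds pass to stable coexistences by taking limits. Theorem 2 with $m=n$ completes Eq. (11). In Eq. (12), the lower bound is supplied by Z. The upper bound follows from Eq. (10), because $(1-e^{-\tau})/\tau$ decreases in $\tau>0$. ■

By Eq. (11), the optimum for every fixed $b/c\in(1,2]$ approaches the critical point $nz=1$, beyond which cascades of gratitude sustain themselves. By Eq. (12), the frequency of Z is asymptotically optimal as $b/c\to\infty$, uniformly in $N$.

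### 3.2.2 Case of complexity cost $d>0$

Put $d_{\max}=\sup_z\Gamma(z)$. By the Corollary, stable coexistence is achievable exactly when $d<d_{\max}$.

**Theorem 4.**

*(i) If $b/c>2$, then $d_{\max}=d^*$ for $N=2$, and $d_{\max}>d^*$ for $N\ge3$.*

*(ii) For all $N$ and $b>c$, we have $d_{\max}\le0.28\,(b-c)$.*

*(iii) Let $1<b/c\le2$, and let $m$ be the least integer with $m(b-c)>c$. There is a $\delta>0$, depending only on $b$ and $c$, such that $\delta\le d_{\max}\le(b-c)/m!$ for all $N>m$.*

*Proof.* (i) Under both Z and $\mathrm R_0$, every free forwarder with a Good co-player gives a reward. Their advantage is therefore $(b-c)(1-p_0)v-c(1-v)$, which increases with $v$. For Z we have $v=p_0$, and the maximum over $z$ is $d^*$. For $\mathrm R_0$ we have $v=H_0(v)>p_0$ when $n\ge2$. When $n=1$, we have $\eta_0=y$ and $W(v)=u[(b-c)y-c]$ on $[y,1]$. Its maximum is either zero or the advantage of Z.

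(ii) By Eq. (7), it suffices to show that $B(v)\le0.28$ on $[0,\xi]$. Write $p=p_0$, $q=1-p$ and $\ell=-\ln p\ge nz$. We bound every minimum in Eq. (6) by $T_k$. Alternatively, we bound the first one by $G(v)-v$ and use Eq. (8). This gives

$$B\le qv,\qquad B\le pu+L,\qquad L:=\sum_{j\ge2}p_jv^j\Big(1-\frac{2v}{j+1}\Big).$$

For $j\ge2$ we have $1-2v/(j+1)\le\binom j2(1-2v/3)$. Hence $L\le\frac12v^2(1-2v/3)G''(v)$. From $vG''\le1$ and $G''\le\ell^2$ we obtain

$$L\le\frac v2-\frac{v^2}3\le\frac3{16},\qquad L\le\frac{\ell^2}{6}.$$

If $p\le1/5$, then $B\le0.2+0.3v-v^2/3\le0.2675$.

If $v\ge3/4$, then $B\le e^{-\ell}/4+\min\{3/16,\ell^2/6\}$. For $\ell\ge1$, this is at most $1/(4e)+3/16<0.28$. For $\ell\le1$, the convex function $e^{-\ell}/4+\ell^2/6$ is below $0.26$ at both endpoints.

Finally, let $p>1/5$ and $v<3/4$. Then $v^{j-1}(1-2v/(j+1))\le3/8$ for all $j\ge2$. This is checked directly for $j=2,3,4$, and it follows from $v^4<3/8$ for $j\ge5$. Thus $L\le\beta v$, where $\beta=\frac38(1-p-p_1)$. Since $p_1=pnz/(1-z)\ge p\ell$,

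$$\beta\le\tfrac38(1-p+p\ln p)\le\min\{0.18,\ \tfrac38q^2\}.$$

In particular, $\beta<p$. Adding the inequalities $B\le qv$ and $B\le p-(p-\beta)v$ with weights $p-\beta$ and $q$ gives

$$B\le\frac{pq}{1-\beta}\le\frac{q(1-q)}{1-3q^2/8}\le0.28.$$

The last step holds because $0.895q^2-q+0.28$ has a negative discriminant.

(iii) In a group with at most $m$ forwarders, each helped forwarder receives at most $m-1\le c/(b-c)$ rewards. Such groups make no positive contribution to $(b-c)g_t-cu_{t+1}$. Therefore

$$A\le(b-c)\sum_{j\ge m}p_j\le(b-c)\frac{(nz)^m}{m!}.$$

By Theorem 3, $A>0$ requires $nz\le1$, which proves the upper bound.

For the lower bound, take $\mathrm Q_m$ at $nz=\lambda:=(1-\sigma)/2$. Equation (9) gives $A\ge m(b-c)\lambda u$, and $u\ge p_mv^{m+1}/(m+1)$. Here $v\ge p_0\ge1-\lambda>1/2$ and $p_m\ge(\lambda/m)^mp_0$. The resulting positive bound does not involve $N$. ■

Since $d^*/(b-c)\to1/4$ as $b/c\to\infty$, no rule improves the tolerance of Z by more than 12% in this limit. Part (iii) shows that coexistence at low $b/c$ withstands a cost independent of group size. It also shows that this cost must be very small when $b/c$ is close to 1.

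## 3.3 Invasion of unconditional cooperators

We now add X at frequency $x$. In this subsection, $z$ is the frequency of the resident rule alone, so that $x+y+z=1$.

**Proposition.** *The stable coexistences provided by Lemma 2 remain asymptotically stable when X is added. For $d=0$, the equilibrium of $\mathrm Q_m$ in Theorem 2 attracts the whole interior of the three-strategy simplex.*

*Proof.* Both X and Y are Bad, so they receive the same benefits, while X pays $c$. Hence $x/y$ decays at the exponential rate $c$. It follows that $x\to0$ and that the time integral of $x$ is finite.

Put $\zeta=z/(y+z)$. Then $\dot\zeta=\zeta(1-\zeta)D$, where $D$ is the net payoff difference between the resident and Y. The stationary fraction of free residents solves $v=(1-x)^nH(v)$, with $H$ evaluated at frequency $\zeta$. The argument of Lemma 2 shows that this solution is unique and attracting. Thus $D$ is continuous, and as $x\to0$ it converges to its value on the edge $x=0$, uniformly on compact subsets of $0<\zeta\le1$.

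Around a zero where the edge value changes from positive to negative, any sufficiently small interval of $\zeta$ is therefore forward invariant once $x/y$ is small enough. Orbits in that interval converge to the zero. This proves asymptotic stability.

For $\mathrm Q_m$ and $d=0$, the same argument gives global convergence once we know that $\zeta$ stays away from zero. Let $s$ be the fraction of residents who receive a pooled reward. Then $D=m(b-c)s-cu$, and a union bound gives $u\le nx+nzu+s$. Whenever $n\zeta\le1-\sigma$, it follows that

$$D\ge m(b-c)\,[(1-\sigma-nz)u-nx]\ge-m(b-c)nx.$$

As $D$ is the rate of change of $\ln(z/y)$, this quantity can lose only a finite total amount while $\zeta$ is that small. ■

## 3.4 Inspection costs and the largest viable group

We finally replace the flat cost $d$ by a cost $\kappa>0$ for each co-player inspected. An inspection may reveal everything about that co-player, and inspections may be chosen adaptively. A donor has no information about co-players whom she has not inspected.

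A free Z-player must inspect all $n$ co-players, so Z can be favored only if $n<(b-c)/\kappa$. Searching gains a logarithmic factor, and this is optimal.

**Theorem 5.** *Under inspection costs, stable coexistence of forwarders and defectors requires*

$$n<\frac b\kappa\ln\frac bc.$$

*With $r=b/c$, the rule S has a stable coexistence whenever*

$$n<\frac{\ln r-\ln\ln r}{\kappa}\Big(b-c-\kappa-\frac{b}{\ln r}\Big).$$

*For fixed $c$ and $\kappa$, the largest viable group size is therefore $(1+o(1))(b/\kappa)\ln(b/c)$ as $b\to\infty$.*

*Proof.* Suppose that a random forwarder gives the amount $b_i$ to co-player $i$. The difference in game payoffs between forwarders and defectors is the expectation of

$$\sum_ib_i\Big(\mathbf 1\{i\text{ is a forwarder}\}-\frac zy\,\mathbf 1\{i\text{ is a defector}\}\Big)-c\,\mathbf 1\{\text{she gives}\}.$$

Condition on her information, her choice, and the strategies of those she inspected. An uninspected co-player is still a forwarder with probability $z$, so that co-player's term has mean zero. The conditional expectation is thus at most $b-c$ if she inspected some forwarder, and at most zero otherwise.

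If she makes $I$ inspections on average, she inspects $zI$ forwarders on average. The payoff difference net of inspection costs is consequently at most $[(b-c)z-\kappa]I$ in each round. A positive net advantage therefore requires both $z>\kappa/(b-c)$ and $A>0$. Equation (10) now gives the first assertion.

Under S, a free player finds a Good co-player with probability $q=1-p_0$, and makes $\sum_{i<n}y^i=q/z$ inspections on average. The net advantage is

$$qv\,(b-c-\kappa/z)-c(1-v).$$

Since $v\ge p_0$, this is positive whenever $p_0(b-c-\kappa/z)>c$. Choose $z$ so that $p_0=e^{-\ell}$, with $\ell=\ln r-\ln\ln r>0$. Then $c/p_0=b/\ln r$ and $1/z\le1+n/\ell$, so the stated condition suffices. The net advantage is analytic in $z$ and tends to $-c$ as $z\to1$. As in Lemma 2, a stable coexistence follows. ■

# 4 Discussion

The limitations found by Sasaki et al. (2025) have different origins (Table 1). The threshold $b/c>2$ arises because their strategy spreads rewards over all Good co-players, each of whom must then pay for a broadcast. Pooling lets up to $N-1$ rewards share the cost of one broadcast. On this measure, large groups favor integrated reciprocity.

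**Table 1.** The strategy Z compared with the best forwarders, against unconditional defectors.

| Quantity | Strategy Z | Optimum over all forwarders |
|---|---|---|
| Threshold for $b/c$ at $d=0$ | $2$ | $N/(N-1)$ |
| Frequency at $d=0$, fixed $1<b/c\le2$, large $N$ | no coexistence | $1/(N-1)-O(N^{-2})$ |
| Frequency at $d=0$, $b/c\to\infty$ | $z_0$ | $(1+o(1))z_0$ |
| Critical value of $d/(b-c)$, $b/c\to\infty$ | $0.25-o(1)$ | at most $0.28$ |
| Largest $N-1$ under inspection costs, $b\to\infty$ | below $b/\kappa$ | $(1+o(1))(b/\kappa)\ln(b/c)$ |

The decline in frequency cannot be repaired in this way. Once a typical player has more than one forwarding co-player, gratitude sustains itself without further rewards. As forwarders become more common, fewer of them are free to discriminate, and only discrimination gives them an advantage. Even perfect knowledge of every strategy leaves only a bounded expected number of forwarders per group. Theorem 5 likewise confirms the predicted collapse in very large groups, without assuming that players inspect the whole group.

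The upper bounds assume random matching, long-run average payoffs, and a broadcast after every receipt of help. They do not cover strategies that sometimes fail to forward, or games with additional actions such as punishment. The constructions inherit the strict, error-free public assessment of the original model. We have not determined how much of their gain survives noisy assessment, although the upper bounds continue to hold there. For intermediate values of $b/c$, the optimal frequency and complexity cost are characterized exactly by Eq. (7), but we have no closed forms for them.
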